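# A SHORT CONVERGENCE PROOF FOR AN INERTIAL HALPERN METHOD IN BANACH SPACES, UNDER CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole and Reich stated a strong convergence theorem for an inertial Halpern method that seeks a zero of a sum of two monotone operators in a reflexive Banach space. As printed, the theorem is false. We give a short proof under three further conditions, all of which their argument uses. The step sizes stay away from zero; the forward-backward step does not increase the Bregman distance to the intended limit; and either the Bregman function is strongly convex, or the inertial bounds satisfy a mild condition, or the iterates are bounded. Examples show that none of the three can be omitted. The proof rests on one identity and needs no auxiliary lemma on real sequences.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K10.

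*Key words and phrases.* Bregman distance, Halpern iteration, inertial method, monotone inclusion.

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $A:E\to E^*$ be monotone and let $B:E\to2^{E^*}$ be maximal monotone. The variational inclusion problem asks for a point of
$$\Gamma=\{x\in E:0\in Ax+Bx\}.$$
Oyewole and Reich [15] combined a Bregman forward-backward step with inertia and with Halpern's anchoring [10] at a point $v$. Their main result [15, Theorem 3.3] asserts that, if $A$ is Bregman inverse strongly monotone (BISM), the iterates converge strongly to the Bregman projection $p$ of $v$ onto $\Gamma$.

That statement cannot be proved as printed, for three reasons.

(i) The step sizes are unrestricted, and convergence can fail if they tend to zero (Example 5.1).

(ii) The argument needs the forward-backward step not to increase the Bregman distance to $p$. This is inequality (3.6) of [15], which rests on a proposition quoted from [14]. It does not follow from the BISM property. There is a planar problem for which the theorem fails with every constant step size (Example 5.2).

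(iii) The proof that the iterates are bounded uses the finiteness of $\sup_n\|x_n-p\|$. We close this gap for strongly convex Bregman functions, which is the setting of [15, Section 2] but is not repeated in the theorem. Without strong convexity the iterates can be unbounded (Example 5.3).

We prove the full conclusion after adding one condition for each point, namely (C3)–(C5) below. Monotonicity of $A$ is the setting announced in the abstract of [15]; Remark 3.4 discusses nonmonotone $A$.

The closest earlier results are the Halpern-type theorems of Nilsrakoo and Saejung [13], Suantai, Cho and Cholamjiak [20], and Naraghirad and Yao [12]; see [3] for a recent Euclidean treatment. The usual proof first bounds the iterates. It then derives a recursion from a subgradient inequality, and a residual estimate from uniform convexity or strong nonexpansiveness. It ends with the variational inequality for $p$ and the lemmas of Maingé [11] and Xu [21], or their combination by Saejung and Yotkaew [18].

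Here a single identity gives both the recursion and the residual, and only the minimizing property of $p$ is used. We examine only the steps at which the distance to $p$ fails to drop by a prescribed amount. This removes the sequence lemmas and, in the strongly convex case, the preliminary bound on the iterates.

The ingredients have precedents. The identity is the known bias-variance decomposition of a Bregman distance (compare [2]). Looking back to the last exceptional index is the idea behind Maingé's lemma. Cabot [8] and Solodov [19] used that idea together with function values in hierarchical minimization.

Section 2 collects background and Section 3 contains the proof. Section 4 verifies the condition in (ii) for concrete classes of operators, and Section 5 gives the counterexamples.

## 2. Preliminaries

Throughout, $f:E\to\mathbb R$ satisfies the hypotheses of [15, Theorem 3.3]. It is a Legendre function, it is strongly coercive (that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. Its Bregman distance is
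$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$
The last two hypotheses say that, for each bounded set $K$, we have $D(y+h,y)=o(\|h\|)$ uniformly in $y\in K$, and
$$\inf\{D(x,y):y\in K,\ \|x-y\|=t\}>0\qquad(t>0).$$
We call $f$ *strongly convex* with constant $\rho>0$ if $D(x,y)\ge\frac\rho2\|x-y\|^2$ for all $x,y$.

Expanding the definition gives the three point identity [9]
$$D(p,z)-D(x,z)=D(p,x)+\langle\nabla f(x)-\nabla f(z),p-x\rangle.\tag{2.1}$$
If $\nabla f(x)=\sum_it_i\nabla f(z_i)$ and $\sum_it_i=1$, then averaging (2.1) over $z=z_i$ cancels the last term:
$$D(p,x)=\sum_it_i\big[D(p,z_i)-D(x,z_i)\big].\tag{2.2}$$

We use three classical facts.

* The map $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$, and both maps are bounded on bounded sets [4].
* If $B$ is maximal monotone and $\lambda>0$, then $(\nabla f+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$ [5].
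* If, in addition, $A:E\to E^*$ is monotone and continuous, then $A+B$ is maximal monotone [17]. In particular, $\Gamma$ is closed and convex.

When $\Gamma\neq\emptyset$, the Bregman projection $\Pi_\Gamma v$ is the unique minimizer of $D(\cdot,v)$ over $\Gamma$. The forward-backward operator is $T_\lambda=(\nabla f+\lambda B)^{-1}\circ(\nabla f-\lambda A)$, so that
$$y=T_\lambda w\iff\lambda^{-1}\big(\nabla f(w)-\nabla f(y)\big)-Aw\in By.\tag{2.3}$$
Put $R=\nabla f^*\circ(\nabla f-A)$. The map $A$ is *BISM* if $\langle Ax-Ay,Rx-Ry\rangle\ge0$ for all $x,y$.

The next two lemmas are routine (compare [7, 16]). We include their proofs for completeness.

**Lemma 2.1.**

(i) *For bounded sequences $\{x_n\}$ and $\{y_n\}$, the conditions $x_n-y_n\to0$, $\nabla f(x_n)-\nabla f(y_n)\to0$ and $D(x_n,y_n)\to0$ are equivalent.*

(ii) *For each $p$, the sublevel sets of $D(p,\cdot)$ are bounded.*

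(iii) *A BISM map is uniformly continuous on bounded sets.*

*Proof.* (i) By (2.1), $\langle\nabla f(x)-\nabla f(y),h\rangle\le D(x+h,y)$. Taking the supremum over $\|h\|=\|x-y\|$ and using uniform differentiability shows that the first condition implies the second. The second implies the third because $D(x,y)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$. The third implies the first by total convexity, since $D(\cdot,y)$ is nondecreasing along rays from $y$.

(ii) By (2.1), $\|\nabla f(x)-\nabla f(p)\|\le D(p,x)+\sup_{\|h\|=1}D(p+h,p)$. Now apply $\nabla f^*$.

(iii) Since $A=\nabla f-\nabla f\circ R$, the BISM inequality gives
$$D(Rx,Ry)\le\langle\nabla f(Rx)-\nabla f(Ry),Rx-Ry\rangle\le\|\nabla f(x)-\nabla f(y)\|\,\|Rx-Ry\|.$$
With $y=0$, strong coercivity shows that $R$ is bounded on bounded sets. The same estimate and (i) then show that $\nabla f\circ R$, like $\nabla f$, is uniformly continuous on bounded sets. ∎

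**Lemma 2.2.** *Let $A$ be monotone and uniformly continuous on bounded sets, and let $B$ be maximal monotone. Suppose that $\{w_n\}$ is bounded, $\inf\lambda_n>0$, $y_n=T_{\lambda_n}w_n$ and $y_n-w_n\to0$. Then every weak cluster point $q$ of $\{y_n\}$ lies in $\Gamma$.*

*Proof.* By (2.3),
$$s_n:=\lambda_n^{-1}\big(\nabla f(w_n)-\nabla f(y_n)\big)+Ay_n-Aw_n\in(A+B)y_n,$$
and $s_n\to0$. For $z^*\in(A+B)z$, passing to the limit in $\langle z^*-s_n,z-y_n\rangle\ge0$ gives $\langle z^*,z-q\rangle\ge0$. By maximality, $0\in(A+B)q$. ∎

## 3. Main result

**Algorithm 3.1** ([15]). Fix $v,x_0,x_1\in E$ and $\theta>0$. Take $\lambda_n>0$, weights $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with sum $1$, and $\epsilon_n\ge0$ with $\epsilon_n/\alpha_n\to0$. For $n\ge1$, choose $\theta_n\in[0,\theta]$ so that
$$e_n:=\theta_n\big(\nabla f(x_n)-\nabla f(x_{n-1})\big)\quad\text{satisfies}\quad\|e_n\|\le\epsilon_n,$$
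and define $w_n$, $y_n$ and $x_{n+1}$ by
$$\nabla f(w_n)=\nabla f(x_n)+e_n,\qquad y_n=T_{\lambda_n}w_n,\tag{3.1}$$
$$\nabla f(x_{n+1})=\alpha_n\nabla f(v)+\beta_n\nabla f(w_n)+\gamma_n\nabla f(y_n).\tag{3.2}$$

In [15] the algorithm stops if $y_n=w_n$, in which case $w_n\in\Gamma$. We let it continue, so the sequence is always infinite.

With $p=\Pi_\Gamma v$, consider the following conditions. The first two are those of [15].

* **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
* **(C2)** $0<\liminf\gamma_n\le\limsup\gamma_n<1$.
* **(C3)** $\inf\lambda_n>0$.
* **(C4)** $D(p,y_n)\le D(p,w_n)$ for all $n$.
* **(C5)** At least one of the following holds: $f$ is strongly convex; $\epsilon_{n+1}=O(\alpha_n)$; $\{x_n\}$ is bounded.

The second alternative in (C5) holds whenever $\{\alpha_n\}$ or $\{\epsilon_n\}$ is nonincreasing. The third is necessary for convergence, so (C5) excludes no case in which the conclusion is true. The next lemma is needed only when $f$ is not strongly convex.

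**Lemma 3.2.** *Assume (C4). If $\{x_n\}$ is bounded or $\epsilon_{n+1}=O(\alpha_n)$, then $\{w_n\}$ is bounded.*

*Proof.* The first case is clear from (3.1). In the second, the points $v_n=\nabla f^*(\nabla f(v)+e_{n+1}/\alpha_n)$ are bounded, and
$$\nabla f(w_{n+1})=\alpha_n\nabla f(v_n)+\beta_n\nabla f(w_n)+\gamma_n\nabla f(y_n).$$
By (2.2) and (C4), $D(p,w_{n+1})\le\max\{D(p,v_n),D(p,w_n)\}$. Apply induction and Lemma 2.1(ii). ∎

**Theorem 3.3.** *Let $E$ be a real reflexive Banach space and let $f$ be as in Section 2. Let $B$ be maximal monotone. Let $A$ be monotone and BISM or, more generally, monotone and uniformly continuous on bounded sets. If $\Gamma\ne\emptyset$ and (C1)–(C5) hold, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $p=\Pi_\Gamma v$.*

*Proof.* Put $a_n=D(p,x_n)$, $d_n=D(p,w_n)$ and
$$b_n=D(p,v)-D(x_{n+1},v),\qquad r_n=\beta_nD(x_{n+1},w_n)+\gamma_nD(x_{n+1},y_n).$$
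Identity (2.2), applied to (3.2), and condition (C4) give
$$a_{n+1}+r_n\le(1-\alpha_n)d_n+\alpha_nb_n.\tag{3.3}$$

Fix $\delta>0$ and let
$$I=\{n:a_{n+1}>a_n-\delta\alpha_n\}.$$
This set is infinite, because $a_n\ge0$ and $\sum\alpha_n=\infty$. By (2.1) and (3.1), $d_n\le a_n+\epsilon_n\|w_n-p\|$. Hence (3.3) yields
$$d_n+\frac{r_n}{\alpha_n}\le\delta+b_n+\frac{\epsilon_n}{\alpha_n}\|w_n-p\|\qquad(n\in I).\tag{3.4}$$

In this paragraph and the next, $n$ runs through $I$. The points $w_n$ are bounded. For strongly convex $f$ this follows from (3.4), since $d_n\ge\frac\rho2\|w_n-p\|^2$ and $b_n\le D(p,v)$; otherwise it is Lemma 3.2. So (3.4) shows that $d_n$ is bounded and $r_n\to0$. Then $y_n$ is bounded by (C4) and Lemma 2.1(ii), and $x_{n+1}$ is bounded by (3.2). As $\beta_n$ and $\gamma_n$ stay away from zero, Lemma 2.1(i) gives
$$x_{n+1}-w_n\to0,\qquad x_{n+1}-y_n\to0.$$

By Lemma 2.2, all weak cluster points of $\{x_{n+1}\}_{n\in I}$ lie in $\Gamma$. The function $D(\cdot,v)$ is weakly lower semicontinuous and $p$ minimizes it on $\Gamma$, so reflexivity gives $\limsup_{n\in I}b_n\le0$. Now (3.4) gives $\limsup_{n\in I}d_n\le\delta$, and (3.3) gives $\limsup_{n\in I}a_{n+1}\le\delta$.

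At every step outside $I$ the sequence $\{a_n\}$ decreases. Thus $a_{n+1}\le a_{m+1}$ for all large $n$, where $m$ is the last element of $I$ not exceeding $n$. Therefore $\limsup_{n\to\infty}a_n\le\delta$. Since $\delta$ was arbitrary, $D(p,x_n)\to0$, and $x_n\to p$ by Lemma 2.1. ∎

**Remark 3.4.** Suppose that $A$ is BISM but not monotone, and that $p$ minimizes $D(\cdot,v)$ on $\Gamma$. The theorem remains true if, for some $\lambda>0$, the relations $u_n\rightharpoonup q$ and $T_\lambda u_n-u_n\to0$ imply $q\in\Gamma$. This is the property that [15] takes from its Proposition 2.10(i)–(ii).

Only the last step of Lemma 2.2 changes. For $z_n=T_\lambda y_n$, monotonicity of $B$ gives $D(z_n,y_n)\le\lambda\|s_n\|\,\|z_n-y_n\|$. So $\{z_n\}$ is bounded by strong coercivity, $z_n-y_n\to0$ by Lemma 2.1(i), and $q\in\Gamma$.

## 4. Applications

In this section $B$ is maximal monotone, $\Gamma\ne\emptyset$, and (C1)–(C3) hold. We verify (C4) through a condition of Bùi and Combettes [6, Proposition 2.1(i)].

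**Proposition 4.1.** *Suppose that, for some $\kappa\ge0$,*
$$\langle Ax-Ap,p-y\rangle\le\kappa D(y,x)\qquad(x,y\in E).\tag{4.1}$$
*If $\kappa\lambda_n\le1$ for all $n$, then (C4) holds. In particular, it always holds when $A=0$.*

*Proof.* Let $y=T_\lambda w$ with $\kappa\lambda\le1$. Since $-Ap\in Bp$, monotonicity of $B$, (2.3) and (2.1) give
$$0\le\langle\nabla f(w)-\nabla f(y)-\lambda(Aw-Ap),y-p\rangle\le D(p,w)-D(p,y)-(1-\kappa\lambda)D(y,w).\qquad∎$$

### 4.1. Application to cocoercive operators and minimization

**Theorem 4.2.** *Let $f$ be strongly convex with constant $\rho$. Suppose that $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$ for some $\sigma>0$ and all $x,y$. If $\lambda_n\le2\sigma\rho$ for all $n$, then $x_n\to\Pi_\Gamma v$.*

*Proof.* The map $A$ is monotone and Lipschitz, and
$$\langle Ax-Ap,p-y\rangle\le\|Ax-Ap\|\,\|x-y\|-\sigma\|Ax-Ap\|^2\le\frac{\|x-y\|^2}{4\sigma}\le\frac{D(y,x)}{2\sigma\rho}.$$
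Apply Proposition 4.1 and Theorem 3.3. ∎

In a Hilbert space with $f=\frac12\|\cdot\|^2$, this covers every BISM map with $\lambda_n\le2$. An $L$-Lipschitz gradient of a convex function satisfies the hypothesis with $\sigma=1/L$ [1]. Thus, under (C3), we recover the Hilbert space minimization, split feasibility and LASSO applications of [15, Section 4].

### 4.2. Application to common zeros

**Theorem 4.3.** *Let $A$ be monotone and BISM, and suppose that $Az=0\in Bz$ for some $z$. If $\lambda_n\le1$ for all $n$ and (C5) holds, then $x_n\to\Pi_\Gamma v$.*

*Proof.* Monotonicity of $B$ gives $\langle Ap,z-p\rangle\ge0$, and the BISM property gives $\langle Ap,Rp-z\rangle\ge0$. Their sum is $\langle\nabla f(p)-\nabla f(Rp),Rp-p\rangle\ge0$, so $Rp=p$ and $Ap=0$. By the BISM property and (2.1),
$$\langle Ax,p-y\rangle\le\langle Ax,Rx-y\rangle=D(y,x)-D(Rx,x)-D(y,Rx).$$
Hence (4.1) holds with $\kappa=1$, and Theorem 3.3 applies. ∎

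## 5. Examples

Each example satisfies all the hypotheses of [15, Theorem 3.3], has $A$ monotone, and satisfies two of (C3)–(C5). In each, $y_n\neq w_n$ for all $n$, and $\{x_n\}$ does not converge to $\Pi_\Gamma v$.

**Example 5.1** ((C3) cannot be omitted). Let $E=\mathbb R$, $f(x)=x^2/2$, $A=0$ and $Bx=x$, so that $\Gamma=\{0\}$. Take $v=x_0=x_1=1$, $\theta_n=0$, $\gamma_n=\frac12$ and $\lambda_n=\alpha_n=1/(n+2)$. Then $y_n=x_n/(1+\alpha_n)$ and $x_{n+1}\ge\alpha_n+(1-2\alpha_n)x_n$. By induction, $x_n\ge\frac12$ for all $n$.

**Example 5.2** ((C4) cannot be omitted). In the Euclidean plane let $e=(1,1)$, $\tau=10^{-2}$ and $\sigma=10^{-4}$. Define $f$ through its conjugate
$$f^*(\xi)=\tfrac12\|\xi\|^2+\tfrac\tau2\big(\langle e,\xi\rangle-10\big)_+^2.$$
Then $\nabla f^*=\mathrm{Id}+g$, where $g$ is monotone and $2\tau$-Lipschitz. So $f$ is strongly convex and $\nabla f$ is $1$-Lipschitz. Moreover, $f(x)=\frac12\|x\|^2$ when $\langle e,x\rangle\le10$.

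Let $P$ be the metric projection onto the closed unit disc. Put $S(s,t)=(-t,s)$, $Q(s,t)=(0,t)$, $N=\mathrm{Id}-P$ and
$$A=\sigma(S+Q+N)-20e,\qquad B=-\sigma S+20e.$$
Both maps are continuous and monotone, hence maximal monotone, and $\Gamma=[-1,1]\times\{0\}$.

*The map $A$ is BISM.* Write $h=(h_1,h_2)=x-y$, $k=Nx-Ny$ and $m=Sh+Qh+k$. Then
$$Ax-Ay=\sigma m,\qquad\|m\|\le3\|h\|,\qquad\langle m,h\rangle=h_2^2+\langle k,h\rangle,\qquad\langle k,h\rangle\ge\|k\|^2.$$

Suppose first that $\max\{\|x\|,\|y\|\}\ge6$. Then $\|Px-Py\|\le\|h\|/2$. Indeed, either both norms are at least $2$, so that $Px=P(x/2)$ and $Py=P(y/2)$, or else $\|h\|\ge4$. Hence $\langle m,h\rangle\ge\|h\|^2/2$. The map
$$R-\mathrm{Id}=-A+g\circ(\nabla f-A)-g\circ\nabla f$$
has Lipschitz constant at most $3\sigma+2\tau(2+3\sigma)<\frac16$. Therefore $\langle m,Rx-Ry\rangle\ge0$.

Suppose next that $\|x\|,\|y\|\le6$. Then $\nabla f(x)=x$ and $\langle e,x-Ax\rangle>10$, and likewise for $y$. So $Rx-Ry=K(h-\sigma m)$, where $K=\mathrm{Id}+\tau ee^{\mathsf T}$ has norm at most $2$. The required inequality follows from
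$$\begin{aligned}\langle m,Kh\rangle&=h_2^2+\langle k,h\rangle+\tau\big(h_1+\langle k,e\rangle\big)(h_1+h_2)\\&\ge h_2^2+\tfrac\tau2(h_1^2-h_2^2)+\|k\|^2-2\tau\|k\|\,\|h\|\\&\ge\big(\tfrac\tau2-\tau^2\big)\|h\|^2\ge18\sigma\|h\|^2\ge\sigma\langle m,Km\rangle.\end{aligned}$$

*The iteration.* Let $\lambda_n=\lambda>0$ be any constant. Put $\mu=\lambda\sigma$ and $c=1/(1+\mu)$. The segment $L$ from $(0,c)$ to $(\mu c,0)$ lies in the unit disc and misses the origin. For $w=(s,t)\in L$, the point
$$y=w+\frac{\mu t}{1+\mu^2}(\mu,-1)$$
lies in $L$ and satisfies $(\mathrm{Id}-\mu S)(y-w)=-\mu Qw$. By (2.3), $y=T_\lambda w$.

Take $v=x_0=x_1=(0,c)$, $\theta_n=0$ and any weights satisfying (C1) and (C2). Then every $x_n$ lies in $L$, whereas $\Pi_\Gamma v=(0,0)$. By Theorem 3.3, condition (C4) fails here, and hence so does [15, Proposition 2.10(iii)].

**Example 5.3** ((C5) cannot be omitted). In the Euclidean plane let
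$$f^*(s,t)=\exp(s-t)+\exp(H(t)-s),\qquad H(t)=\exp(t^2).$$
This function is smooth and has a positive definite Hessian. It is strongly coercive, because the convex function $\max\{s-t,H(t)-s\}$ has bounded sublevel sets and so grows at least linearly. Its conjugate $f$ is therefore smooth, strictly convex and strongly coercive. By compactness, $f$ satisfies the assumptions of Section 2.

Let $A=0$ and let $B$ be the normal cone operator of $[0,\infty)^2$. Take $\nabla f(v)=0$, $\lambda_n=1$, $\gamma_n=\frac12$, $\theta=4$, and always the largest admissible $\theta_n$. For $t\ge1$ define the increasing functions
$$l(t)=\tfrac12\big(H(t)+t\big),\qquad r(t)=l(t)+\tfrac12\log H'(t)>l(t).$$
The vector $\nabla f^*(l(t),t)$ lies on the positive second axis, and $\nabla f^*(r(t),t)$ lies on the positive first axis. By (2.3), the continuous map $U=\nabla f\circ T_1\circ\nabla f^*$ satisfies
$$U(s,t)=(l(t),t)\quad(t\ge1,\ s\le l(t)),\qquad U(r(b),t)=(r(b),b)\quad(b\ge1,\ t\le b).$$

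Say that $x_n$ is *in state $b$* if $\nabla f(x_n)=(r(b),t)$ with $t<b-1$. Start in a state $b$ with $b$ large, and for the moment allow $\alpha_n=0$. A step with $\alpha_n=\epsilon_n=0$ keeps the first coordinate of $\nabla f(x_n)$ and halves the gap $b-t$. Repeat it until the gap $d$ lies in $(1/b,2/b]$. The last displacement is then $(0,d)$.

Now take one step with $\alpha_n=b^{-1/2}$ and $\epsilon_n=4/b$. Then $e_n=(0,4/b)$, so
$$\nabla f(w_n)=(r(b),t'),\qquad b+2/b\le t'<b+3/b.$$
Since $l(b+2/b)/r(b+1/b)\to\exp(2)$ as $b\to\infty$, we have $l(t')>2r(b+1/b)$ for all large $b$. Hence $\nabla f(y_n)=(l(t'),t')$ and
$$\nabla f(x_{n+1})=\Big(\beta_nr(b)+\tfrac12l(t'),\ (1-b^{-1/2})t'\Big).$$
The first coordinate lies strictly between $r(b+1/b)$ and $r(b+3/b)$, and the second is less than $b-1$. So $x_{n+1}$ is in a state $b'$ with $b+1/b<b'<b+3/b$.

These inequalities are strict, and the finitely many steps depend continuously on the weights. We may therefore replace the zero values of $\alpha_n$ by sufficiently small numbers in $(0,1/b)$, keeping $\epsilon_n=0$ at those steps.

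Repeating the construction gives states $b_k\to\infty$. We have $\alpha_n\to0$, $\epsilon_n/\alpha_n\to0$ and
$$\sum_n\alpha_n\ge\sum_kb_k^{-1/2}\ge\tfrac13\sum_k(b_{k+1}-b_k)=\infty.$$
Thus (C1)–(C4) hold, but $\{\nabla f(x_n)\}$ is unbounded, and so is $\{x_n\}$.

## 6. Conclusions

The convergence theorem of [15] is false as printed. For monotone operators its full conclusion holds under (C3)–(C5), and none of these conditions can be omitted. The proof consists of applying identity (2.2) at the steps where $D(p,x_n)$ fails to decrease by $\delta\alpha_n$.
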